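# The Cost of SVD-Truncated Least-Squares with Slack in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many products with $A$ and $A^T$ are needed to compute an SVD-truncated solution $x_k=A_k^\dagger b$. Let $g$ be the relative gap below $\sigma_k$, let $\sigma_1\le\kappa\sigma_k$, and suppose that any $x_{k'}$ with $|k'-k|\le s$ is acceptable. The answer is
$$\min\Big\{\frac{\kappa p}{g},\ k+\sqrt{\frac{kp}{g}}\Big\},\qquad p=1+\frac{k}{(s+1)^2}.$$
This is also the complexity of counting the singular values above a gap to within $\pm s$. For example, a slack of $\sqrt k$ reduces the $k/\sqrt g$ cost of block Krylov iteration to $k+\sqrt{k/g}$. The lower bound holds for all adaptive randomized algorithms, in dimension polynomial in $k/g$.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, with $m\ge n$, have the SVD $A=\sum_i\sigma_iu_iv_i^T$, and let $b\in\mathbb R^m$. Truncation regularizes $\min_x\|Ax-b\|$ by keeping only $k$ singular directions:
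$$x_k=\sum_{i=1}^k\frac{u_i^Tb}{\sigma_i}\,v_i .$$
Boutsidis and Magdon-Ismail [5] asked how quickly $x_k$ can be approximated. When $\sigma_{k+1}\le(1-g)\sigma_k$, their algorithm uses $\tilde O(k/g)$ matrix-vector products. Block Krylov iteration [18] improves this to $\tilde O(k/\sqrt g)$. Both compute the entire top singular subspace, and for that task $k/\sqrt g$ products are necessary [20].

Regression asks for only one vector. Moreover, $k$ is a regularization parameter, and a nearby value will often do. We therefore study the cost as a function of the allowed slack in $k$.

Fix integers $0\le s<k\le n$ and reals $0<g,\varepsilon\le1/4$ and $\kappa\ge1$. Call $\tau>0$ a *cutoff* for $A$ if no singular value lies in $((1-g)\tau,\tau)$, at most $k$ singular values are at least $\tau$, and $\sigma_1\le\kappa\tau$.

- **Regression.** We are given $b$ and the promise that $\tau=\sigma_k$ is a cutoff. Its value is not given. Return $\tilde x$ such that, for some $k'$ with $|k'-k|\le s$,
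$$\|\tilde x-x_{k'}\|\le\varepsilon\|b\|/\sigma_k .$$
- **Counting.** We are given a cutoff $\tau$. Return the number of singular values that are at least $\tau$, to within $\pm s$.

Replacing $\varepsilon$ by $\varepsilon/\kappa$ in the first problem gives a residual guarantee of the kind in [5], namely $\|A\tilde x-b\|\le\|Ax_{k'}-b\|+\varepsilon\|b\|$.

**Our contributions.** Define
$$p=1+\frac{k}{(s+1)^2},\qquad Q=\min\Big\{\frac{\kappa p}{g},\ k+\sqrt{\frac{kp}{g}}\Big\}.\tag{1}$$
Theorem 1 solves both problems with $\tilde O(Q)$ products. Theorem 2 shows that both require $\Omega(Q)$ products. There are three main consequences.

1. For small gaps the cost is $k/((s+1)\sqrt g)$ until $s$ reaches $\sqrt k$. Further slack, up to a small constant fraction of $k$, does not help.
2. If $k$ is the only index within $\pm\sqrt k$ whose relative gap is at least $g/20$, then $x_k$ itself can be approximated with $\tilde O(k+\sqrt{k/g})$ products.
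3. The usual counting method applies a polynomial of degree about $\kappa/g$ to about $p$ random vectors. When $\kappa p/g\le k$, every algorithm must pay the product of these two costs.

## 2 Related Work

Frostig et al. [13] showed that a truncated solution can be computed without singular vectors when the cutoff value is given. Allen-Zhu and Li [2] reduced the cost to $\tilde O(1/g)$ ridge regressions, and hence to $\tilde O(\kappa/g)$ products. Jin and Sidford [15] obtain further speedups by sampling rows, which is outside our model.

Counting eigenvalues by polynomial filtering and stochastic trace estimation is standard [11]. The first term of (1) combines these known methods. Together with block Krylov iteration, they give $\tilde O(\min\{\kappa p/g,\ k/\sqrt g\})$ products. Our bound is smaller by a factor of up to $\sqrt k$.

Deflation has been used to improve trace estimation [17] and spectral density estimation [4]. Our deflation loop follows LazySVD [1]. We stop it early, once the cutoff is near the end of the remaining spectrum, where polynomials have their finest resolution.

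Among lower bounds, Simchowitz, El Alaoui and Recht [20] use spiked Wigner matrices to prove an $\Omega(k\log n/\sqrt g)$ bound for finding a top subspace. Sun et al. [21] treat exact rank, and Meyer et al. [17] treat the trace. Chewi et al. [8] and Dereziński, Epperly and Meyer [10] bound the cost of spectral sums from below by a polynomial degree. None of these bounds gives the tradeoff (1).

We use the spiked model of [20], and the idea of Braverman et al. [7] that a Gaussian matrix keeps a Gaussian block hidden after adaptive queries. Lemma 7 below is a two-sided version of a null-space estimate of Zhang et al. [23]; see also [22, Lemma 5.2]. To our knowledge, the two main steps of our lower bound, Lemmas 6 and 9, are new.

## 3 Preliminaries

*Basic Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Singular values beyond the rank are zero. The letters $c,C$ denote positive absolute constants. An algorithm accesses $A$ only through adaptively chosen products with $A$ and $A^T$. Arithmetic is exact.

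*Perturbation Theory.* We use Weyl's inequality and the following fact.

**Lemma 1** ([3]). If $\varphi$ is $\lambda$-Lipschitz and $X,Y$ are symmetric, then $\|\varphi(X)-\varphi(Y)\|_F\le\lambda\|X-Y\|_F$.

*Polynomial Approximation.*

**Lemma 2.** Let $0\le y_1<y_2\le1$ and $0<\eta<1/4$. There is a polynomial $f:[0,1]\to[0,1]$ of degree $O(\ln(1/\eta)/(y_2-y_1))$ with $f\ge1-\eta$ on $[0,y_1^2]$ and $f\le\eta$ on $[y_2^2,1]$.

*Proof.* Put $y_0=(y_1+y_2)/2$ and $\delta=(y_2-y_1)/2$. By the standard approximation of the sign function [12], some polynomial $S:[-2,2]\to[0,1]$ of degree $O(\ln(1/\eta)/\delta)$ is within $\eta/2$ of the unit step outside $(-\delta,\delta)$. Define $f(y^2)=S(y_0-y)S(y_0+y)$. ∎

*Random Matrix Theory.* A GOE matrix $W$ is symmetric and $n\times n$, with density proportional to $\exp(-n\|W\|_F^2/4)$. It satisfies $\|W\|\le2.5$ with probability $1-o(1)$ [9].

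**Lemma 3.** Let $G$ be an $n\times j$ standard Gaussian matrix with $j\le n$.

(a) [9] With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt j+t$ of $\sqrt n$.

(b) [19] $\Pr\{\sigma_j(G)\le\delta/\sqrt j\}\le2.35\,\delta$.

(c) [14, Proposition 10.2] If $2\le j\le n-2$, then $\mathbb E\|G^\dagger\|\le e\sqrt n/(n-j)$.

*Randomized Low-Rank Approximation.*

**Lemma 4.** (a) [18, Theorem 1] For $0<L<1$, block Krylov iteration estimates $\sigma_k^2$ within a factor $1\pm L$, with probability $0.99$, using $O(k\log n/\sqrt L)$ products.

(b) [14, Theorem 9.1] Let $\Omega$ have $R$ columns. Let $\Omega_1$ be its coordinates along the top $R$ right singular vectors of a matrix $\Xi$, and let $\Omega_2$ be the remaining coordinates. If $\Omega_1$ is invertible, then
$$\|(I-P_{\operatorname{range}(\Xi\Omega)})\Xi\|\le\sigma_{R+1}(\Xi)\,(1+\|\Omega_2\|\|\Omega_1^{-1}\|).$$

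## 4 Main Result

Put $\xi=n\kappa/(g\varepsilon)$, $\eta=\xi^{-C_0}$ and $\ell=\ln(1/\eta)$, where $C_0$ is a large constant. Call a quantity *negligible* if it is at most $\eta(\ell\xi)^{O(1)}$, with an exponent independent of $C_0$.

The algorithm rescales $A$ and works with $H=A^TA$. A *filter bank* consists of:

- a grid $t_0<t_1<\cdots$, with $t_{i+1}=(1+g/8)t_i$, that has at least four points in $((1-g)\tau^2,\tau^2)$;
- implicit matrices $X_i$ with $\|X_i-\varphi_i(H)\|$ negligible, where $\varphi_i$ takes values in $[0,1]$, is $0$ on $[0,t_i]$, and is $1$ on $[t_{i+1},\infty)$.

The regression algorithm is as follows.

1. If the first term of (1) is smaller, build the *direct* bank and set $D=\lceil C\kappa\ell\rceil$. Otherwise build the *deflated* bank and set $D=2k$. Both banks are described below.
2. Draw $\lceil Cp\ell\rceil$ standard Gaussian vectors $z$. Let $c_i$ be the average of $z^TX_iz$ over them.
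3. Choose $i$ with $c_{i-1}-c_{i+1}\le1/4$ and $|c_i-k|\le(s+1)/3$.
4. Compute $y=X_iA^Tb$. Return the shortest $\tilde x\in\operatorname{span}\{y,Hy,\dots,H^{D-1}y\}$ with $\|H\tilde x-y\|\le\sqrt\eta\,\|b\|$.

For counting, stop after Step 2. Choose a cell $[t_i,t_{i+1}]$ inside $((1-g)\tau^2,\tau^2)$ and round $c_i$ to the nearest integer.

**Theorem 1.** With probability at least $0.9$, these algorithms solve regression and counting using
$$O\Big(Q\log^2\frac{n\kappa}{g\varepsilon}\Big)$$
products. In regression, the index $k'$ also satisfies $\sigma_{k'+1}\le(1-g/20)\sigma_{k'}$.

### 4.1 Proof of Theorem 1

*The direct bank.* Rescale so that $\|H\|\le1$ and $\tau^2\ge1/(2\kappa^2)$. In regression this needs an estimate of $\sigma_1$, which Lemma 4(a) supplies with $O(\log n)$ products. In counting we use the given $\tau$.

Let the grid run through $[1/(4\kappa^2),1]$. Apply Lemma 2 with $y_1^2=t_i$ and $y_2^2=t_{i+1}$, and put $f_i=1-f$ and $X_i=f_i(H)$. Take $\varphi_i$ to be $(f_i-\eta)/(1-2\eta)$, clipped to $[0,1]$ and extended by $1$ to the right.

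All the vectors $X_iz$ are combinations of the same Krylov vectors. Together they cost $O(\kappa\ell/g)$ products for each $z$.

*The deflated bank.* Put $L=\min\{1/4,\ g\min(k,(s+1)^2)\}$, so that $L\ge g$. Using Lemma 4(a) or the given $\tau$, rescale so that $\tau^2\in[1-L,1+2L]$. Let the grid run through $[1-2L,1+2L]$.

Let $\chi$ be a Chebyshev polynomial of degree $O(\ell/\sqrt L)$ with $|\chi|\le1$ on $[0,1+3L]$ and $\chi\ge\eta^{-3}$ on $[1+4L,\infty)$. Start from $H_0=H$ and repeat the following step. Draw a Gaussian vector $z$, and stop if $\|\chi(H_e)z\|\le\|z\|/\eta$. Otherwise set
$$w_e=\frac{\chi(H_e)z}{\|\chi(H_e)z\|},\qquad H_{e+1}=(I-w_ew_e^T)H_e(I-w_ew_e^T).$$

**Lemma 5.** Let $\varphi$ be $\lambda$-Lipschitz, with $\varphi(0)=0$ and $\varphi=1$ on $[1+3L,\infty)$. After $e$ deflations,
$$\Big\|\varphi(H)-\sum_{i<e}w_iw_i^T-\varphi(H_e)\Big\|_F\le3e\,\eta\,(1+\lambda\|H\|).$$

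*Proof.* Let $\mathcal E$ be the span of the eigenvectors of $H_i$ with eigenvalues above $1+3L$. The component of $w_i$ outside $\mathcal E$ has norm at most $\eta$. So the normalized projection $w$ of $w_i$ onto $\mathcal E$ satisfies $\|ww^T-w_iw_i^T\|_F\le\sqrt2\,\eta$.

Let $\hat H=(I-ww^T)H_i(I-ww^T)$. It agrees with $H_i$ on $\mathcal E^\perp$ and annihilates $w$. Its eigenvalues on the invariant subspace $\mathcal E\cap w^\perp$ exceed $1+3L$. Hence $\varphi(H_i)=ww^T+\varphi(\hat H)$. Also $\|\hat H-H_{i+1}\|_F\le3\eta\|H\|$. Apply Lemma 1 and sum over $i$. ∎

Use the lemma with the ramp that rises from $0$ at $1+2L$ to $1$ at $1+3L$, and take traces. Since $\operatorname{tr}\varphi(H)\le k$ and the error is negligible, $e$ cannot reach $k+1$.

If $H_e$ has a unit eigenvector $u$ with eigenvalue above $1+4L$, stopping requires $|u^Tz|\le\eta^2\|z\|$. This has negligible probability. So we may assume that the final matrix $H'$ has $\|H'\|\le1+4L$. The cost so far is $O(k\ell/\sqrt L)$.

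Now apply Lemma 2 with
$$y_1^2=1-\frac{t_{i+1}}{1+4L},\qquad y_2^2=1-\frac{t_i}{1+4L},$$
and put $f_i(x)=f(1-x/(1+4L))$. We have $y_2^2\le6L$ and $y_2^2-y_1^2\ge g/32$. Therefore $f_i$ has degree $O(\ell\sqrt L/g)$.

Define $\varphi_i$ by clipping, as before. By Markov's inequality for polynomials, it is $(\ell\xi)^{O(1)}$-Lipschitz. Lemma 5 now shows that the matrices $X_i=\sum_ew_ew_e^T+f_i(H')$ form a filter bank.

*The number of products.* With the direct bank the total is $O(\ell^2\kappa p/g)$. With the deflated bank it is
$$O\Big(\frac{k\ell}{\sqrt L}+\frac{p\ell^2\sqrt L}{g}\Big)=O\Big(k\ell+\ell^2\sqrt{\frac{kp}{g}}\Big),$$
because $\min(k,(s+1)^2)$ is within a factor of two of $k/p$.

*Steps 2 and 3.* Call a cell $[t_i,t_{i+1}]$ *empty* if it contains no eigenvalue of $H$. For an empty cell, $\varphi_i(H)$ is a spectral projector, of rank $k_i$ say.

The function $\varphi_{i-1}-\varphi_{i+1}$ is nonnegative, equals $1$ on cell $i$, and vanishes outside cells $i-1,i,i+1$. A $\chi^2$ variable with $f$ degrees of freedom is within $2\sqrt{f\ell}+2\ell$ of $f$, except with probability $2\eta$ [16]. By a union bound, the following hold except with negligible probability.

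- If cell $i$ is not empty, then $c_{i-1}-c_{i+1}>1/4$.
- If cells $i-1,i,i+1$ are empty, then $c_{i-1}-c_{i+1}\le1/4$.
- If cell $i$ is empty, then $|c_i-k_i|\le\frac{s+1}{10}\max\{1,k_i/k\}$.

The third statement proves the counting claim. In regression, three consecutive cells lie in the promised gap, and the middle one passes Step 3.

Any cell that passes is empty and satisfies
$$|k_i-k|\le(s+1)\Big(\frac13+\frac1{10}\max\{1,k_i/k\}\Big).$$
Since $s+1\le k$, this forces $k_i\le2k$, and then $|k_i-k|\le s$. Put $k'=k_i$. Emptiness gives $\sigma_{k'+1}^2\le\sigma_{k'}^2/(1+g/8)$, which implies the last claim of the theorem.

*Step 4.* Assume $\|b\|=1$. Write $\Pi=\varphi_i(H)$ and $t=t_i\ge1/(4\kappa^2)$. Since $\Pi A^Tb=Hx_{k'}$, the vector $y-Hx_{k'}$ is negligible.

There is a polynomial $\rho$ of degree at most $D$ with $\rho(0)=1$, with $|\rho|\le2$ on $[0,t]$, and with $|\rho|\le2\eta$ at the eigenvalues above $t$. For the deflated bank take $\prod_{e\le k'}(1-x/\sigma_e^2)$. For the direct bank take $f/f(0)$ from Lemma 2, with $y_1=0$ and $y_2=1/(2\kappa)$.

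By Markov's inequality, $\pi(x)=(1-\rho(x))/x$ is $O(D^2/t)$ on the spectrum of $H$. For $x^\circ=\pi(H)y$, both
$$Hx^\circ-y=-\rho(H)y\quad\text{and}\quad x^\circ-x_{k'}=\pi(H)(y-Hx_{k'})-\rho(H)x_{k'}$$
are negligible. So $x^\circ$ is feasible in Step 4, and $\|\tilde x\|\le\|x_{k'}\|+\sqrt\eta$.

Feasibility of $\tilde x$ gives $\|\Pi\tilde x-x_{k'}\|\le2\sqrt\eta/t$. Now use $\|(I-\Pi)\tilde x\|^2=\|\tilde x\|^2-\|\Pi\tilde x\|^2$ and $\|x_{k'}\|\le2\kappa$. For large $C_0$ we get
$$\|\tilde x-x_{k'}\|\le\eta^{1/4}\xi^{O(1)}\le\varepsilon/2\le\varepsilon/\sigma_k.\qquad∎$$

## 5 Lower Bound: The Tradeoff Is Optimal

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose that $g\le c$, $\kappa\ge1/c$, $s+1\le ck$ and $m\ge n\ge(k/g)^{200}$. Consider a randomized algorithm that solves counting, or regression with $\varepsilon=1/4$, with probability at least $2/3$ on every valid input. Then it makes at least $cQ$ products in the worst case.

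We have not optimized the constants or the exponent $200$.

The hard matrix has a cluster of $j$ singular values just above the gap, where $j$ is unknown. We first show that estimating $j$ requires about $p$ query directions that correlate with the cluster. We then hide the null space of a nearly square Gaussian matrix inside the cluster. The construction ensures that correlated directions yield approximate null vectors, and these are expensive to find.

We may assume that queries to a symmetric matrix are orthonormal, by Gram–Schmidt.

### 5.1 Two tools

**Lemma 6.** Let $M_0=W+\theta UU^T$, where $1\le\theta\le11$, $W$ is GOE, and $U\in\mathbb R^{n\times j}$ has independent $N(0,1/n)$ entries. Fix a randomized algorithm that makes $q$ orthonormal queries to $M_0$, the columns of $V_0$. Put $F=[V_0,M_0V_0]$.

Let $j_0\ge4$, $h\ge1$ and $0\le R\le j_0/2$ be integers, and assume $\max\{q,j_0+2h\}\le n^{1/100}$. Suppose that for each $j\in\{j_0,j_0+h,j_0+2h\}$,
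$$\Pr\{\sigma_{R+1}(U^TF)>n^{-9/20}\}\le\delta .$$
Then the algorithm's outputs for $j=j_0$ and $j=j_0+2h$ have total variation distance at most
$$\delta+\sqrt{2\delta+2Rh^2/j_0}+o(1)\qquad(n\to\infty).$$

The proof is in the Appendix.

**Lemma 7.** Let $G$ be an $(N-d)\times N$ standard Gaussian matrix. An adaptive algorithm makes at most $q<N/2$ products with each of $G$ and $G^T$. If $\mathcal V$ is the span of the vectors it multiplies by $G$, then
$$\mathbb E\operatorname{tr}(P_{\mathcal V}P_{\ker G})\le\frac{qd}{N-2q}.$$

*Proof.* After each product $Gx$, reveal $G^TGx$ for free. At any time, let $\mathcal V$ be the span of the right queries so far. Let $\mathcal L$ be the span of the left queries and $G\mathcal V$. The history determines $G$ on $\mathcal V$ and $G^T$ on $\mathcal L$. By induction and rotation invariance, the remaining block $X:\mathcal V^\perp\to\mathcal L^\perp$ is standard Gaussian given the history.

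A vector $y\in\mathcal V^\perp$ belongs to $\mathcal Z=P_{\mathcal V^\perp}\ker G$ exactly when $Xy=0$ and $P_{\mathcal L}Gy\in G\mathcal V$. The second requirement consists of at most $q$ known linear conditions. It defines a subspace $\mathcal Y$ of dimension at least $N-2q$.

So $\mathcal Z=\mathcal Y\cap\ker X$ has dimension at most $d$, and its conditional law is invariant under rotations of $\mathcal Y$. The next unit query $v\perp\mathcal V$ satisfies $\|P_{\ker G}v\|\le\|P_{\mathcal Z}v\|$. Hence $\mathbb E\|P_{\ker G}v\|^2\le d/(N-2q)$. Sum over the queries. ∎

### 5.2 The hard matrix

Fix integers with $2\le d\le a/2$, $a\le N/2$ and $d\le j\le k$. Put
$$\nu=N+k,\qquad n=\nu^{200},\qquad r=\lceil\log_{200}\nu\rceil,\qquad K=200^{100}.$$
Larger dimensions are reached by padding with zeros. The hypothesis $k\ge1/c$ lets us assume that $\nu$ is as large as we like.

Let $G$ be as in Lemma 7.

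**Lemma 8.** The rows of $G$ can be scaled by fixed positive numbers to give a matrix $B$ such that, with probability at least $1-10^{-4}$:

- $a-d$ singular values of $B$ lie in $[K,\Lambda]$;
- the other $N-a$ lie in $[4\Lambda,C_2N/d]$.

Here $\Lambda=C_1a/d\ge K$, and $C_1,C_2$ are absolute constants.

*Proof.* Let $G_1$ be the first $N-a$ rows of $G$, and $G_2$ the rest. Let $Z_1$ be an orthonormal basis of $\ker G_1$. Then $G_3=G_2Z_1$ is an $(a-d)\times a$ standard Gaussian matrix. By Lemma 3 and Markov's inequality, for some $C\ge1$ and with the stated probability,
$$\|G\|\le C\sqrt N,\quad\|G_3\|\le C\sqrt a,\quad\|G^\dagger\|\le\frac{C\sqrt N}{d},\quad\|G_1^\dagger\|\le\frac{C\sqrt N}{a},\quad\|G_3^\dagger\|\le\frac{C\sqrt a}{d}.$$

Form $B_0$ by multiplying the rows of $G_2$ by $\beta=\sqrt{a/N}/(4C^2)$. The top $N-a$ singular values of $B_0$ are at least $a/(C\sqrt N)$, by comparison with $G_1$. The others are at most $\beta\|G_3\|\le a/(4C\sqrt N)$, by the min-max principle on $\ker G_1$.

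Moreover, $B_0^\dagger(y_1,y_2)=G^\dagger(y_1,0)+Z_1G_3^\dagger y_2/\beta$. Hence $\|B_0^\dagger\|\le5C^3\sqrt N/d$. Take $B=5KC^3(\sqrt N/d)B_0$. ∎

Define
$$T=10I+\begin{pmatrix}0&B^T\\B&0\end{pmatrix}.$$
Its eigenvalues are $10\pm\sigma_i(B)$, together with $10$ on the $d$-dimensional space $\ker G\oplus0$.

Let $J$ be $1/16$ times the adjacency matrix of the path on $0,\dots,r$, so that $\|J\|\le1/8$. For $|t|\ge10$, the matrix $te_0e_0^T+J$ has $r$ eigenvalues in $[-1/8,1/8]$. It has one more eigenvalue $\mu(t)$, within $1/8$ of $t$, with unit eigenvector $w(t)$.

The entries of $w(t)$ satisfy $w_{i-1}=16\mu w_i-w_{i+1}$ for $1\le i\le r$, where $w_{r+1}=0$. By backward induction, each ratio $|w_{i-1}/w_i|$ is within $1$ of $16|\mu|$. In particular $|w_0|\ge1/2$, and
$$|w_r(10)|\ge\frac1{400\nu},\qquad|w_r(t)|\le K^{-r}\le\nu^{-100}\quad\text{if }|t|\ge K-10.\tag{2}$$

Put $\theta=\mu(10)$ and
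$$\Theta=(T\otimes e_0e_0^T+I\otimes J)\oplus\theta I_{j-d},\qquad M=W+U\Theta U^T.$$
Here $W$ is GOE, and $U$ has $n$ rows and independent $N(0,1/n)$ entries. The matrices $G,W,U$ are independent.

The matrix $U$ has at most $\nu^2$ columns. So, with probability $1-o(1)$,
$$\|W\|\le2.5,\qquad\|U^TU-I\|\le\nu^{-98}.\tag{3}$$
On this event and that of Lemma 8, we have $\|\Theta\|,\|M\|=O(N/d)$. By Weyl's inequality, the eigenvalues of $M$ are then within $3$ of the following list:
$$10\ \ (j\text{ times}),\qquad10\pm\sigma_i(B),\qquad0\ \ (\text{all the rest}).\tag{4}$$

Let $Z$ be an orthonormal basis of $\ker G$. The matrix $\Theta$ has $j$ orthonormal eigenvectors with eigenvalue $\theta$. They are the $d$ vectors $(z,0)\otimes w(10)$, for the columns $z$ of $Z$, and the last $j-d$ coordinate vectors. Let $U_*$ collect their images under $U$, and let $U_0$ be its first $d$ columns. By rotation invariance of $U$,
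$$M=M_0+M_1,\qquad M_0=W+\theta U_*U_*^T,\tag{5}$$
where $M_0$ is as in Lemma 6. The matrix $M_1$ is independent of $(W,U_*)$, and its law does not depend on $j$.

**Lemma 9.** Let $V_0$ hold $q\le N/10^5$ adaptive orthonormal queries to $M$, and let $R=d-2$. With probability at least $1-3\cdot10^{-4}$,
$$\sigma_{R+1}\big(U_*^T[V_0,M_0V_0]\big)\le\nu^{-90}=n^{-9/20}.$$

*Proof.* Let the algorithm make $q$ further queries, so that the span of its $2q$ orthonormal queries $V$ contains $V_0$ and $MV_0$.

*Step 1: weak directions stay hidden.* Condition on a $G$ for which Lemma 8 holds. Call an eigenvector $f$ of $\Theta$ *weak* if its eigenvalue $\lambda$ satisfies $|\lambda|\le1/8$.

Fix such an $f$, and put $u=Uf$ and $Y=W+\lambda uu^T$. Condition also on $Y$, on the images under $U$ of the other eigenvectors, and on the algorithm's coins. This determines $V$. The conditional density of $u$ is proportional to
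$$\exp\Big(-\frac n2u^T(I-\lambda Y)u-\frac{n\lambda^2}{4}\|u\|^4\Big).$$

This density is even. When $\|Y\|\le4$, its negative logarithm has Hessian at least $(n/2)I$. The Brascamp–Lieb inequality [6] then bounds its covariance by $(2/n)I$. So the conditional mean of $\|V^Tu\|^2$ is at most $4q/n$.

On the event (3), $\|Y\|\le4$ holds for every weak $f$. Markov's inequality gives, with probability $1-o(1)$,
$$\sum_{f\text{ weak}}\|V^TUf\|^2\le\nu^4/n=\nu^{-196}.\tag{6}$$

*Step 2: correlation with $U_0$ produces null vectors.* Let $\Xi$ be the $N\times2q$ submatrix of $U^TV$ whose rows are indexed by the first $N$ coordinates of $T$ and the path vertex $r$. Expand $U^TV$ in the eigenvectors of $\Theta$. By (2), (3) and (6),
$$\Xi=w_r(10)\,ZU_0^TV+E,\qquad\|E\|\le2\nu^{-100}+\nu^{-98}.$$

Suppose that $\sigma_{R+1}(U_0^TV)>\nu^{-96}$. Then the first term has $R+1$ singular values above $\nu^{-97}/400\ge2\|E\|$. So the range of $\Xi$ contains an $(R+1)$-dimensional subspace whose vectors make an angle of at most $30^\circ$ with $\ker G$. Consequently,
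$$\operatorname{tr}(P_{\operatorname{range}\Xi}P_{\ker G})\ge\tfrac34(R+1).\tag{7}$$

An algorithm with access only to $G$ can simulate this experiment. It draws $W$ and $U$ itself, and answers each query to $M$ with one product with each of $G$ and $G^T$. It then multiplies $G$ by the columns of $\Xi$. By Lemma 7 and Markov's inequality, (7) has probability at most
$$\frac{4qd}{N-8q}\cdot\frac{4}{3(R+1)}\le1.1\cdot10^{-4}.$$
Outside the exceptional events so far, we therefore have $\sigma_{R+1}(U_0^TV)\le\nu^{-96}$.

*Step 3: $U_0$ is a random part of $U_*$.* The matrix $M$ is unchanged when $U_*$ is multiplied on the right by an orthogonal matrix. So we may take $U_0=U_*\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a $j\times d$ standard Gaussian matrix independent of $(U_*,V)$. This preserves the joint law of the singular values of $U_0^TV$ and $U_*^TV$.

Let $S$ hold the top $R+1$ left singular vectors of $U_*^TV$. By Lemma 3, with probability $1-o(1)$,
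$$\sigma_{R+1}(U_0^TV)\ge\frac{\sigma_{R+1}(\Gamma^TS)}{\|\Gamma\|}\,\sigma_{R+1}(U_*^TV)\ge\nu^{-2}\sigma_{R+1}(U_*^TV).$$
Hence $\sigma_{R+1}(U_*^TV)\le\nu^{-94}$.

The matrix $[V_0,MV_0]$ has norm at most $\nu^2$, and its columns lie in the range of $V$. So $\sigma_{R+1}(U_*^T[V_0,MV_0])\le\nu^{-92}$. Finally, (3) gives $\|U_*^TM_1\|\le\nu^{-96}$, so we may replace $M$ by $M_0$. The failure probabilities total at most $2.1\cdot10^{-4}+o(1)$. ∎

### 5.3 Proof of Theorem 2

We turn $M$ into an input in one of two ways. In each, a product with $A$ costs at most two products with $M$. On the event (4), $A$ has no singular value in a fixed interval $(\tau_-,\tau)$. It has exactly $j+e$ singular values that are at least $\tau$, where $e$ is fixed.

*Construction I.* Let $A=I-(M-\Lambda I)^2/\Psi^2$. Here $\Psi=CN/d$, with $C$ large enough that $\Psi\ge2(\|M\|+\Lambda)$. The singular values of $A$ lie in $[3/4,1]$.

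By (4), exactly $j+a-d$ eigenvalues of $M$ are within $\Lambda-7$ of $\Lambda$. All the others are at distance at least $\Lambda-3$. Thus
$$e=a-d,\qquad\tau=1-\frac{(\Lambda-7)^2}{\Psi^2},\qquad\tau-\tau_-=\frac{8\Lambda-40}{\Psi^2}=\Omega\Big(\frac{ad}{N^2}\Big).$$

*Construction II.* Let $A=M+\Lambda I$. By (4), we can take $\tau_-=\Lambda+3$ and $\tau=\Lambda+7$. The singular values above this gap come from the cluster, from all the eigenvalues $10+\sigma_i(B)$, and from those $10-\sigma_i(B)$ with $\sigma_i(B)\ge4\Lambda$. Thus
$$e=2N-a-d,\qquad1-\tau_-/\tau=\Omega(d/a),\qquad\sigma_1/\tau=O(N/a).$$

We want
$$\tau_-\le(1-g)^3\tau\qquad\text{and}\qquad\sigma_1\le\kappa\tau/2.\tag{8}$$
There is an absolute constant $c_1\le1/10$ such that Construction I satisfies (8) when $g\le c_1ad/N^2$, and Construction II satisfies it when $g\le c_1d/a$ and $N\le c_1\kappa a$.

*Parameters.* Put
$$h=s+1,\qquad R=\lfloor10^{-5}c_1k/h^2\rfloor,\qquad d=R+2.$$
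Then $d$ is within a constant factor of $p$.

- If $d/g\ge k/4$, use Construction I with $a=\lfloor c_1k/100\rfloor$ and $N=\lfloor\sqrt{c_1ad/g}\rfloor$. Here $N=\Omega(\sqrt{kp/g})$ and $N=\Omega(k)$.
- If $d/g<k/4$, use Construction II with $a=\lfloor c_1d/g\rfloor$ and $N=\lfloor c_1\min\{k,\kappa a\}\rfloor$. Here $N=\Omega(\min\{k,\kappa p/g\})$ and $\sqrt{kp/g}=O(k)$.

If $c$ is small enough, both cases satisfy $2d\le a\le N/2$, $e\le k/5$, $\nu\le k/(2g)$ and $N=\Omega(Q)$. Put $j_0=k-e-2h$, which is at least $k/2$.

*Indistinguishability.* Consider an algorithm that makes at most $N/10^5$ queries to $M$. By (5), it is a randomized algorithm for $M_0$, with $M_1$ among its coins. Lemma 9 verifies the hypothesis of Lemma 6 with $\delta=3\cdot10^{-4}$. Also $Rh^2/j_0\le10^{-5}$. So its outputs for $j=j_0$ and $j=j_0+2h$ have total variation distance below $0.1$.

*Counting.* The counts in these two cases are $k-2h$ and $k$, which differ by more than $2s$. The input is valid with probability at least $0.999$. A correct algorithm would therefore give total variation distance above $0.3$. This is a contradiction.

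*Regression.* Append to $A$ a known diagonal block with $2h$ distinct entries in $((1-g)^2\tau,(1-g)\tau)$. By (8), the enlarged matrix satisfies the promise at index $k$ in both cases. Let $\sigma$ be the $h$-th largest new entry, and let $b$ be its coordinate vector.

If $j=j_0$, then $\sigma$ has index $k-h$, so $x_{k'}=b/\sigma$ for every allowed $k'$. If $j=j_0+2h$, then $\sigma$ has index $k+h$, so $x_{k'}=0$ for every allowed $k'$. The permitted error is $1/(4\sigma_k)\le1/(3\sigma)$. A correct output therefore identifies the case, and we obtain the same contradiction. ∎

## 6 Illustration

The table evaluates the bounds at a few parameter settings, omitting logarithmic factors. In the first three rows, $Q$ is polynomially smaller than the earlier bounds. In the last row, Theorem 2 shows that polynomial filtering was already optimal.

| $s$ | $g$ | $\kappa$ | Subspace iteration [5] | Block Krylov [18] | Filtering [2, 11] | $Q$ |
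|---|---|---|---|---|---|---|
| $k^{1/2}$ | $k^{-1}$ | $k$ | $k^2$ | $k^{3/2}$ | $k^2$ | $k$ |
| $k^{1/2}$ | $k^{-2}$ | constant | $k^3$ | $k^2$ | $k^2$ | $k^{3/2}$ |
| $k^{1/4}$ | $k^{-1}$ | constant | $k^2$ | $k^{3/2}$ | $k^{3/2}$ | $k^{5/4}$ |
| $k^{1/4}$ | $k^{-1/4}$ | constant | $k^{5/4}$ | $k^{9/8}$ | $k^{3/4}$ | $k^{3/4}$ |

## Appendix A: Proof of Lemma 6

We split off $R$ columns of $U$ that carry all its large correlations with the queries. The likelihood nearly factorizes over the remaining columns. This makes the law of the observations nearly an exponential family in $j$, with an explicit normalizing constant. Write $V=V_0$ and $\alpha=n^{-2/5}$.

*The likelihood.* For symmetric $X$, let
$$\mathcal PX=X-(I-VV^T)X(I-VV^T).$$
The queries reveal $\mathcal PM_0$. Each query reveals the component of $M_0$ in a subspace of matrices that is determined by the past and orthogonal to the earlier ones.

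The GOE is an isotropic Gaussian, so the likelihood ratios of the successive queries multiply. The transcript for $M_0=W+X$ therefore has density
$$\mathcal L(X)=\exp\Big(\frac n2\langle\mathcal PM_0,X\rangle-\frac n4\|\mathcal PX\|_F^2\Big)$$
relative to the transcript for $M_0=W$.

Define the *reference law* by running the algorithm on $W$ and drawing $U$ independently. The true law $P_j$ has density $\mathcal L(\theta UU^T)$ relative to it.

*Splitting the columns.* If necessary, pad $F$ with zero columns so that it has at least $R$ columns. Draw an independent standard Gaussian matrix $\Omega$ with $R$ columns. By a fixed rule, choose an orthonormal $Y\in\mathbb R^{n\times R}$ whose range contains that of $F\Omega$. Put $S=Y^TUU^TY$.

Choose an orthogonal matrix $O$, depending only on $Y^TU$, such that
$$UO=[U_1,U_2],\qquad Y^TU_1=S^{1/2},\qquad Y^TU_2=0.$$
When $R=0$, take $U_2=U$ and interpret empty determinants and products as $1$.

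Let $\omega$ consist of the algorithm's coins, its transcript, $Y$ and $U_1$. Under the reference law, given the transcript and $Y$, the matrix $nS$ is Wishart with $j$ degrees of freedom. Independently of $S$, the columns of $(I-YY^T)U_1$ and of $U_2$ are independent with law $\gamma=N(0,(I-YY^T)/n)$.

Hence the reference law of $\omega$ is $a_j(\det S)^{j/2}\mu(d\omega)$, where the measure $\mu$ does not depend on $j$ and
$$a_j=(n/2)^{jR/2}\prod_{i=0}^{R-1}\Gamma\Big(\frac{j-i}{2}\Big)^{-1}.$$

*Approximate factorization.* Put $X_1=\theta U_1U_1^T$ and
$$\psi_\omega(u)=\exp\Big(\frac{n\theta}{2}\,u^T\mathcal P(M_0-X_1)u-\frac{n\theta^2}{2}\|V^Tu\|^2\Big).$$
Let $u_1,\dots,u_{j-R}$ be the columns of $U_2$, and let $\Sigma=U_2^TVV^TU_2$. Expanding the square in $\mathcal L$ gives
$$\mathcal L(\theta UU^T)=\mathcal L(X_1)\,e^{\Delta}\prod_i\psi_\omega(u_i),$$
where
$$\Delta=-\frac{n\theta^2}{2}\operatorname{tr}\big(\Sigma(U_2^TU_2-I)\big)+\frac{n\theta^2}{4}\|\Sigma\|_F^2 .$$

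Let $\mathcal A_\omega=\{u:\|F^Tu\|\le\alpha,\ \|U_1^Tu\|\le\alpha\}$. Consider three events:

- $\mathcal E_0$: $\|M_0V\|\le30$ and $\|U_1\|\le2$;
- $\mathcal E_1$: every $u_i$ lies in $\mathcal A_\omega$;
- $\mathcal E_2$: $\|U_2^TU_2-I\|\le n^{-1/4}$.

On $\mathcal E_1\cap\mathcal E_2$,
$$|\Delta|=O(jn^{-1/20}+j^2n^{-3/5})=o(1).\tag{9}$$

Under $P_j$, all three events hold with probability at least $1-\delta-o(1)$. Indeed, with probability $1-o(1)$ we have $\|W\|\le2.5$ and $\|U^TU-I\|\le\alpha$. These imply $\mathcal E_0$, $\mathcal E_2$ and $\|U_1^Tu_i\|\le\alpha$. For the remaining condition, apply Lemma 4(b) to $\Xi=U^TF$, and bound $\|\Omega_2\|$ and $\|\Omega_1^{-1}\|$ by Lemma 3. With probability at least $1-\delta-o(1)$,
$$\|U_2^TF\|\le\|(I-P_{\operatorname{range}(\Xi\Omega)})\Xi\|\le n^{-9/20}(1+n^{1/50})\le\alpha .$$

Define the measure
$$\tilde P_j=\mathbf 1_{\mathcal E_0}\,a_j(\det S)^{j/2}\mathcal L(X_1)\,\mu(d\omega)\prod_{i=1}^{j-R}\mathbf 1_{\mathcal A_\omega}(u_i)\,\psi_\omega(u_i)\,\gamma(du_i).$$
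By (9), it agrees with $P_j$ up to a factor $1+o(1)$ on $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$.

We must also check that $\tilde P_j$ puts little mass outside $\mathcal E_2$. For symmetric $X$,
$$u^T(\mathcal PX)u=2(V^Tu)^TV^TXu-(V^Tu)^T(V^TXV)(V^Tu).$$
So for $\omega\in\mathcal E_0$ and $u\in\mathcal A_\omega$, we have $|\ln\psi_\omega(u)|=O(n\alpha^2)=O(n^{1/5})$. Also $\gamma(\mathcal A_\omega)\ge1/2$, by Markov's inequality.

Given $\omega$, the normalized law of $U_2$ under $\tilde P_j$ therefore has density at most $\exp(O(jn^{1/5}))$ relative to $\gamma^{\otimes(j-R)}$. Under the latter law, $\mathcal E_2$ fails with probability $\exp(-\Omega(n^{1/2}))$, by Lemma 3(a). So only an $o(1)$ fraction of the conditional mass lies outside $\mathcal E_2$, uniformly in $\omega$.

Writing $|\cdot|$ for total mass, we conclude that
$$1-\delta-o(1)\le|\tilde P_j|\le1+o(1),\qquad\|P_j-\tilde P_j\|_1\le\delta+o(1).\tag{10}$$

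*Comparing values of $j$.* Put $\zeta(\omega)=\int_{\mathcal A_\omega}\psi_\omega\,d\gamma$. Relative to $\mu$, the $\omega$-marginal of $\tilde P_j$ has density
$$f_j=\mathbf 1_{\mathcal E_0}\,a_j(\det S)^{j/2}\,\zeta^{\,j-R}\,\mathcal L(X_1).$$
Write $j_1=j_0+h$ and $j_2=j_0+2h$. Then, pointwise,
$$\sqrt{f_{j_0}f_{j_2}}=\varrho f_{j_1},\qquad\varrho=\frac{\sqrt{a_{j_0}a_{j_2}}}{a_{j_1}} .$$

For $x\ge1$ we have $(\ln\Gamma)''(x)\le2/x$. All the arguments of $\Gamma$ here are at least $j_0/4\ge1$. Hence $-\ln\varrho\le Rh^2/j_0$. By (10),
$$\int\big(\sqrt{f_{j_0}}-\sqrt{f_{j_2}}\big)^2d\mu=|\tilde P_{j_0}|+|\tilde P_{j_2}|-2\varrho|\tilde P_{j_1}|\le2\delta+\frac{2Rh^2}{j_0}+o(1).$$

By Cauchy–Schwarz,
$$\frac12\int|f_{j_0}-f_{j_2}|\,d\mu\le\sqrt{2\delta+2Rh^2/j_0}+o(1).$$
Returning from $\tilde P_j$ to $P_j$ adds at most $\delta+o(1)$, by (10). The algorithm's output is a function of $\omega$, so the lemma follows. ∎
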